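# A short proof for minimum power covers of intersecting families and directed edge-connectivity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a directed edge set with nonnegative costs is the sum, over all nodes, of the largest cost of an edge leaving the node. Nutov (2010) gave a $3H(n)$-approximation algorithm for finding a min-power edge-cover of an intersecting set-family on $n$ nodes, assuming two polynomial time oracles for the family. Here $H(n)$ is the $n$th harmonic number. We give a short, self-contained proof of ratio $2H(n)$, assuming only that one can test in polynomial time whether a given edge enters a member of the family that is still uncovered. The proof uses no decomposition theorem, no cores, and no algorithm for covering ring families. The algorithm maintains a node set that meets every uncovered member, and shrinks it using shortest paths. As in Nutov's paper, ratio $O(k\ln n)$ follows for the directed min-power $k$-edge-outconnected and $k$-edge-connected spanning subgraph problems.

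*Keywords:* Approximation algorithms; Power minimization; Directed graphs; Edge-connectivity; Intersecting families

## 1. Introduction and preliminaries

A station in a wireless network pays only for its most expensive transmission, since the same power also serves its cheaper links. We study how to meet edge-connectivity requirements at small total power.

All graphs below are directed and may have parallel edges, and all costs are nonnegative. For an edge set $I$ with costs $c$, let $p_I(v)$ be the largest cost of an edge of $I$ with tail $v$, or $0$ if there is none. The *power* of $I$ is $p(I)=\sum_v p_I(v)$. Power is monotone and subadditive. Also $p(I)\le c(I)$, with equality when no two edges of $I$ share a tail.

A graph is *$k$-edge-outconnected from $r$* if $r$ can reach each other node by $k$ edge-disjoint paths. It is *$k$-edge-connected* if this holds for every choice of $r$.

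**Min-Power $(k_0,k)$-Edge-Outconnectivity Augmentation**
*Instance:* A graph $G_0$ on $V$ that is $k_0$-edge-outconnected from $r$, a set $E$ of candidate edges with costs, and an integer $k>k_0$.
*Objective:* Minimize $p(I)$ over all $I\subseteq E$ for which $G_0+I$ is $k$-edge-outconnected from $r$.

In Min-Power $(k_0,k)$-Edge-Connectivity Augmentation, $G_0$ is $k_0$-edge-connected and $G_0+I$ must be $k$-edge-connected. When $k_0=0$ and $G_0$ has no edges, we get the Min-Power $k$-Edge-Outconnected Subgraph and Min-Power $k$-Edge-Connected Subgraph problems. Both generalize Set-Cover already for $k=1$, and for this case Calinescu et al. [2] obtained ratios $2H(n)$ and $2H(n)+1$, where $n=|V|$. Nutov [9] proved the following theorem with $3H(n)$ in place of $2H(n)$.

**Theorem 1.1.** *Min-Power $(k_0,k)$-Edge-Outconnectivity Augmentation can be approximated in polynomial time within $2(k-k_0)H(n)$, and Min-Power $(k_0,k)$-Edge-Connectivity Augmentation within $(k-k_0)(2H(n)+1)$. In particular, both subgraph problems admit ratio $O(k\ln n)$.*

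This is a consequence of a result on set-families.

**Definition 1.1.** A family $\mathcal F\subseteq 2^V$ is *intersecting* if it contains $X\cap Y$ and $X\cup Y$ whenever $X,Y\in\mathcal F$ have a common node. An edge $uv$ *enters* $X$ if $u\notin X$ and $v\in X$. The *residual family* $\mathcal F_I$ is the family of members of $\mathcal F$ that no edge of $I$ enters. We say that $I$ *covers* $\mathcal F$ if $\mathcal F_I=\emptyset$.

An edge that enters $X\cap Y$ or $X\cup Y$ also enters $X$ or $Y$. Hence the residual families of an intersecting family are intersecting.

**Min-Power Set-Family Edge-Cover**
*Instance:* A family $\mathcal F\subseteq 2^V$ and a set $E$ of edges on $V$ with costs.
*Objective:* Minimize $p(I)$ over all $I\subseteq E$ that cover $\mathcal F$.

All instances are assumed feasible, so $\emptyset,V\notin\mathcal F$. We access $\mathcal F$ only through the following test.

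**Assumption A.** Given an edge set $I$ on $V$ and $u,v\in V$, one can decide in polynomial time whether the family $\{X\in\mathcal F_I: v\in X,\ u\notin X\}$ is empty.

**Theorem 1.2.** *Under Assumption A, Min-Power Set-Family Edge-Cover with intersecting $\mathcal F$ can be approximated in polynomial time within $2H(n)$.*

The main theorem of [9] (Theorem 1.3 there) gives ratio $3H(n)$ under two assumptions. The first provides the minimal member of the family in Assumption A, or reports that the family is empty. The second provides a min-cost cover of that family. The first implies Assumption A, so Theorem 1.2 implies the theorem of [9].

The extension to crossing families in [9] also carries over. A family is *crossing* if it contains $X\cap Y$ and $X\cup Y$ for all members $X,Y$ with $X\cap Y\ne\emptyset$ and $X\cup Y\ne V$. An edge set is a *reverse cover* of a family if it has an edge leaving each member. The next fact is known [4,9]; we include its proof.

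**Fact 1.3.** *If $\mathcal F$ is intersecting and $I\subseteq E$ is a min-cost reverse cover of $\mathcal F$, then $p(I)\le p(I^*)$ for every reverse cover $I^*\subseteq E$.*

**Proof.** We may take $I^*$ inclusion minimal. Suppose that distinct $e,f\in I^*$ share a tail. By minimality, there are $X,Y\in\mathcal F$ such that $e$ is the only edge of $I^*$ leaving $X$, and $f$ is the only one leaving $Y$. The common tail lies in $X\cap Y$, so $X\cup Y\in\mathcal F$. An edge of $I^*$ leaving $X\cup Y$ must be $e$ or $f$, and thus it leaves both $X$ and $Y$, a contradiction. Hence $p(I^*)=c(I^*)\ge c(I)\ge p(I)$. □

For a crossing family $\mathcal F$ and $r\in V$, the families
$$\mathcal F^{in}=\{X\in\mathcal F:r\notin X\},\qquad \mathcal F^{out}=\{V\setminus X: r\in X\in\mathcal F\}$$
are intersecting. The covers of $\mathcal F$ are exactly the covers of $\mathcal F^{in}$ that are also reverse covers of $\mathcal F^{out}$. Taking the union of the edge sets from Theorem 1.2 and Fact 1.3 gives:

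**Corollary 1.4.** *Let $\mathcal F$ be crossing. Suppose that for a given $r\in V$, Assumption A holds for $\mathcal F^{in}$ and a min-cost reverse cover of $\mathcal F^{out}$ can be found in polynomial time. Then a min-power cover of $\mathcal F$ can be approximated within $2H(n)+1$.*

**Earlier work.** Greedy algorithms that buy "spiders" of minimum density are due to Klein and Ravi [8], and were adapted to power problems in [2]. The proof in [9] lifts this method to set-families. It studies *cores*, the members that contain only one minimal member, and shows that every cover has a "star-cover decomposition" accounting for two thirds of the minimal members. We do not use or reprove that decomposition theorem. Later work treats activation costs and node-connectivity [10,6], which we do not consider.

The shortest related proof we know is Nutov's proof for covering $T$-intersecting families in quasi-bipartite graphs [11]. That setting can encode powers by auxiliary nodes, and the ratio stated in the arXiv version for a single family is $2(1+\ln|T|)$. We therefore claim no priority for the constant $2$. The argument in [11] still works with the ring family of each minimal member and its maximal set. It quotes from [9] the chain structure of minimal ring covers, and it calls an algorithm for min-cost ring covers.

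**Our technique.** We avoid this structure by two steps. First, we add at cost zero all edges that enter no uncovered member. This is the classical representation of a ring of sets by a preorder [1], applied to the whole residual family at once. Second, we measure progress by the size of an *arbitrary* node set that meets all uncovered members.

What remains is a statement about distances in a graph, which we prove by one charging argument. That argument is a static form of the moat-growing analyses of Guha et al. [7] and of Friggstad, Könemann and Shadravan [5]. Our terminals play the role of the component heads in [5].

Section 2 proves the statement about distances. Section 3 proves Theorem 1.2, and Section 4 deduces Theorem 1.1 by the reduction used in [9].

*Notation.* We write $\mathsf{opt}$ for the optimal value of the given instance, $H(m)=\sum_{i=1}^m 1/i$ with $H(0)=0$, and $d^{in}_G(X)$ for the number of edges of $G$ entering $X$.

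## 2. Spiders of low density

In this section $D$ is any graph with edge costs $c$, and $T$ is a set of its nodes, called *terminals*. Let $d(u,v)$ be the distance from $u$ to $v$ in $D$. For a node $s$ and $q\ge0$, let $d_q(s,t)$ be the distance from $s$ to $t$ after every edge with tail $s$ and cost at most $q$ is given cost $0$.

**Definition 2.1.** A *spider* is a triple $(s,q,A)$, where $s$ is a node, $q\ge 0$, and $A$ is a set of at least two terminals reachable from $s$ (possibly $s\in A$). Its *weight* is
$$w=q+\sum_{t\in A}d_q(s,t),$$
and its *density* is $w/|A|$. Its *edge set* is a union of $st$-paths attaining $d_q(s,t)$, one for each $t\in A$. These paths need not be disjoint.

**Fact 2.1.** *The edge set of a spider has power at most the weight of the spider. If a spider exists, then one of minimum density can be found in polynomial time.*

**Proof.** The edges whose cost was reset have power at most $q$ together. The other edges have total cost at most $\sum_{t\in A}d_q(s,t)$.

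To minimize the density, it suffices to let $q$ be $0$ or the cost of an edge leaving $s$. For each choice of $s$, $q$ and $|A|$, the best $A$ consists of the terminals with the smallest values $d_q(s,t)$. □

**Lemma 2.2.** *Let $J$ be a set of edges of $D$ and let $\emptyset\ne U\subseteq T$. Suppose that for every $t\in U$, $J$ contains a path $P_t$ from another terminal to $t$. Then some spider has density at most $p(J)/|U|$.*

**Proof.** If $P_t$ starts at $t'$, then $(t',0,\{t',t\})$ is a spider of weight $d(t',t)$. So spiders exist, and their minimum density $\lambda$ satisfies $\lambda\le d(t',t)$. Hence the function
$$f_t(v)=\min\{\lambda,\ d(v,t)\}$$
equals $\lambda$ at the first node of $P_t$ and $0$ at the last.

Take the paths $P_t$ to be simple. For every edge $sv$ of $P_t$, let $t$ charge the node $s$ the amount $f_t(s)-f_t(v)$, which may be negative. The charges made by $t$ telescope to $\lambda$, so all charges sum to $\lambda|U|$. It remains to show that each node $s$ is charged at most $q=p_J(s)$ in total.

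Let $A$ be the set of terminals that charge $s$ a positive amount. For $t\in A$ let $sv_t$ be the edge of $P_t$ leaving $s$; its cost is at most $q$. Since $f_t(v_t)<f_t(s)\le\lambda$, we have $f_t(v_t)=d(v_t,t)$. Thus the total charge to $s$ is at most
$$\sum_{t\in A}\big(f_t(s)-d(v_t,t)\big). \tag{1}$$
This is $0$ if $A=\emptyset$. Otherwise there are two cases.

- If $A=\{t\}$, then (1) is at most $d(s,t)-d(v_t,t)\le c(sv_t)\le q$.
- If $|A|\ge2$, then $(s,q,A)$ is a spider, and $d_q(s,t)\le d(v_t,t)$ for all $t\in A$. Its density is at least $\lambda$, so $\lambda|A|\le q+\sum_{t\in A}d(v_t,t)$. As $f_t(s)\le\lambda$, (1) is again at most $q$. □

## 3. Covering intersecting families (Proof of Theorem 1.2)

Let $z$ be a new node, which belongs to no member of $\mathcal F$.

**Definition 3.1.** Let $I\subseteq E$.

- For distinct $u\in V+z$ and $v\in V$, the edge $uv$ is *free* if it enters no member of $\mathcal F_I$.
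- $D_I$ is the graph on $V+z$ that consists of $E$, with its costs, and a new zero-cost copy of every free edge. Note that no edge of $D_I$ enters $z$.
- A *terminal set for $I$* is a set $T\subseteq V+z$ that contains $z$ and meets every member of $\mathcal F_I$.

Assumption A tells which edges on $V$ are free. Since $V\notin\mathcal F$, the edge $zv$ is free exactly when $uv$ is free for all $u\in V-v$. So $D_I$ can be built in polynomial time.

**Lemma 3.1.** *If $T\ne\{z\}$ is a terminal set for $I$, then $D_I$ with terminals $T$ has a spider of density at most $\mathsf{opt}/(|T|-1)$.*

**Proof.** Let $J$ consist of an optimal cover of $\mathcal F$ and all free edges, so $p(J)=\mathsf{opt}$. We verify the hypothesis of Lemma 2.2 for $U=T-z$.

Let $t\in U$, and let $R$ be the set of nodes that can reach $t$ in $J$. No edge of $J$ enters $R$. Suppose to the contrary that $R\cap T=\{t\}$; in particular, $z\notin R$.

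Fix $v\in R$. For every node $u\notin R$ (and $z$ is such a node), the edge $uv$ is not free, so some member of $\mathcal F_I$ contains $v$ but not $u$. The intersection of these members is a set $X_v\in\mathcal F_I$ with $v\in X_v\subseteq R$. Since $T$ meets $X_v$, we have $t\in X_v$.

The sets $X_v$ thus have the common node $t$, so their union $R$ belongs to $\mathcal F_I$. But then the optimal cover has an edge entering $R$, a contradiction. □

**Lemma 3.2.** *Let $T$ be a terminal set for $I$, and let $(s,q,A)$ be a spider in $D_I$ with edge set $S$. Then $T'=(T\setminus A)+s$ is a terminal set for $I'=I\cup(S\cap E)$.*

**Proof.** No edge enters $z$, so $z\in A$ forces $s=z$. Hence $z\in T'$.

Let $X\in\mathcal F_{I'}$. Then $X\in\mathcal F_I$, so $X$ contains some $t\in T$. If $t\notin A$, then $t\in T'$. Otherwise $S$ contains an $st$-path. Each edge of this path is free or belongs to $I'$, so none of them enters $X$. Therefore $s\in X$. □

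The algorithm is as follows.

1. Set $I\leftarrow\emptyset$ and $T\leftarrow V+z$.
2. While $T\ne\{z\}$: find a minimum density spider $(s,q,A)$ in $D_I$ with terminals $T$, let $S$ be its edge set, and set $I\leftarrow I\cup(S\cap E)$ and $T\leftarrow(T\setminus A)+s$.
3. Return $I$.

By Lemma 3.2, $T$ is always a terminal set for $I$, and by Lemma 3.1 the required spider exists. Let $m$ and $m'$ be the values of $|T|-1$ before and after an iteration. Then
$$m-m'\ge|A|-1\ge|A|/2\ge 1.$$
So there are at most $n$ iterations, and each takes polynomial time by Fact 2.1. At the end $\{z\}$ meets every member of $\mathcal F_I$, which means that $\mathcal F_I=\emptyset$.

By Fact 2.1 and Lemma 3.1, the edges added in an iteration have power at most
$$|A|\cdot\frac{\mathsf{opt}}{m}\ \le\ 2\,\frac{m-m'}{m}\cdot\mathsf{opt}\ \le\ 2\big(H(m)-H(m')\big)\cdot\mathsf{opt}.$$
As $m$ goes from $n$ to $0$, summing over the iterations gives $p(I)\le 2H(n)\cdot\mathsf{opt}$. This proves Theorem 1.2. □

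**Remark.** The analysis in [9] in fact gives $3H(\nu)$, where $\nu$ is the number of minimal members of $\mathcal F$. The algorithm above likewise achieves $2H(\nu)$, because iterations with $m>\nu$ cost nothing.

To see this, note that the minimal members of $\mathcal F_I$ are disjoint and each contains a minimal member of $\mathcal F$, so there are at most $\nu$ of them. Choose one terminal in each. If $m>\nu$, some $t\in T-z$ is not chosen. If $t$ lies in no member of $\mathcal F_I$, then $zt$ is free. Otherwise the smallest member containing $t$ contains a chosen terminal $t'$, and $t't$ is free. In both cases there is a spider of weight $0$.

## 4. Proof of Theorem 1.1

We raise the connectivity from $\ell$ to $\ell+1$ for $\ell=k_0,\dots,k-1$. In each step, $G$ is $G_0$ together with the edges bought so far, and the candidates are the remaining edges of $E$. The remaining edges of an optimal solution are feasible for the step and have power at most $\mathsf{opt}$. By subadditivity, it suffices to approximate one step within $2H(n)$ for outconnectivity, and within $2H(n)+1$ for connectivity.

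**Outconnectivity.** Let $G$ be $\ell$-edge-outconnected from $r$, and let
$$\mathcal F=\{X:\ \emptyset\ne X\subseteq V-r,\ d^{in}_G(X)=\ell\}.$$
By Menger's Theorem, the feasible solutions for the step are the covers of $\mathcal F$. If $X,Y\in\mathcal F$ intersect, then submodularity of the indegree gives
$$2\ell=d^{in}_G(X)+d^{in}_G(Y)\ \ge\ d^{in}_G(X\cap Y)+d^{in}_G(X\cup Y). \tag{2}$$
Both terms on the right are at least $\ell$, so both equal $\ell$. Thus $\mathcal F$ is intersecting.

Some member of $\mathcal F_I$ contains $v$ but not $u$ exactly when $v\notin\{r,u\}$ and the maximum flow from $\{r,u\}$ to $v$ in $G+I$, with unit capacities, has value $\ell$. So Assumption A holds, and Theorem 1.2 gives ratio $2H(n)$.

**Connectivity.** Let $G$ be $\ell$-edge-connected. The feasible solutions for the step are the covers of
$$\mathcal F=\{X:\ \emptyset\ne X\subsetneq V,\ d^{in}_G(X)=\ell\},$$
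and this family is crossing by the argument in (2). Fix any $r\in V$. Then $\mathcal F^{in}$ is the family of the previous case, so it satisfies Assumption A.

An edge set $I$ is a reverse cover of $\mathcal F^{out}$ exactly when reversing all edges of $G+I$ gives a graph that is $(\ell+1)$-edge-outconnected from $r$. We use the classical result that, given a graph with edge costs, a root $r$ and an integer $j$, a min-*cost* spanning subgraph that is $j$-edge-outconnected from $r$ can be found in polynomial time [3] (see also [4]). Applied to the reversed graph, with the edges of $G$ at cost $0$, it gives a min-cost reverse cover of $\mathcal F^{out}$. Corollary 1.4 now gives ratio $2H(n)+1$, and Theorem 1.1 follows. □
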